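# Intersections of Supports in Sparse Sums of Squares: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Kojima, Kim and Waki gave a rule for deleting a block of redundant monomials from a sum of squares representation, and showed that the family of supports generated by the rule is closed under intersection. Their proof first uses convexity to split each block deletion into single deletions. We show that this reduction is unnecessary. The theorem follows from the definition by one short induction, with no auxiliary lemma. The same proof works for exponents in any commutative semigroup, provided that the initial support has an element whose double is an exponent of the polynomial. In that setting the reduction to single deletions can fail.

**Key words.**
Sums of Squares, Sparse Polynomial, Monomial Elimination, Closure under Intersection

## 1 Introduction

A sum of squares representation certifies that a polynomial is nonnegative, and it can be sought by semidefinite programming. The matrix variable of the program has one row for each monomial allowed in the squared polynomials. It is therefore useful to discard in advance the monomials that cannot occur.

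Let

$$f(\boldsymbol{x})=\sum_{\boldsymbol{\alpha}\in\mathcal{F}}c_\alpha\boldsymbol{x}^{\boldsymbol{\alpha}}\qquad(c_\alpha\neq0)$$

be a real polynomial with a finite support $\mathcal{F}\subset\mathbb{Z}^n_+$, and put $\mathcal{F}^e=\mathcal{F}\cap2\mathbb{Z}^n_+$. By a theorem of Reznick [7], if $f=\sum_i(g^i)^2$, then all exponents of the $g^i$ belong to

$$\mathcal{G}^0=\left(\tfrac12\mathrm{co}(\mathcal{F}^e)\right)\cap\mathbb{Z}^n_+,\tag{1}$$

where co denotes the convex hull. Choi, Lam and Reznick [4] gave a test for deleting one further exponent. Kojima, Kim and Waki [5] extended it to a test for deleting a block of exponents, and studied the family $\Gamma$ of supports reachable from $\mathcal{G}^0$ by such deletions. Their main theorem (Theorem 3.4 of [5]) states that $\Gamma$ is closed under intersection. In particular, $\Gamma$ has a smallest member $\mathcal{G}^*$.

The proof in [5] is the simplest earlier proof known to us. It has three stages:

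(a) A case analysis shows that a vertex of the convex hull of a deletable block can be deleted by itself (Lemma 3.3 of [5]).

(b) Iterating (a) shows that single deletions generate all of $\Gamma$.

(c) A sequence of single deletions is intersected with a fixed member of $\Gamma$, and an induction shows that the resulting sets lie in $\Gamma$.

Our proof dispenses with (a) and (b), and puts nothing in their place. The observation is that the block test asks for certain sums of sets to be disjoint, and these sums stay disjoint when all the sets shrink, *including the block*. The induction can therefore run on the original definition of $\Gamma$.

The idea of intersecting a deletion sequence with a fixed set is taken from (c). The underlying principle is classical for antimatroids, where elements are removed one at a time; see [3]. Apt [1, 2] used related hereditary properties to prove order independence for the elimination of strategies in games. There a set of strategies may be removed at once, but each of them must be dominated individually. Reznick's maximal mediated sets [8] and the zero diagonal algorithm [9] also test exponents individually. For extensions of the method of [5] and for related facial reduction methods, see [6, 10, 11]; we have not compared the proofs in these three papers with ours.

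The block test is not a test on individual exponents. We illustrate this with

$$f(\boldsymbol{x})=(1+x_1^2x_2^4+x_1^4x_2^2)(1+x_3^4).\tag{2}$$

Here the monomials $x_1x_2$, $x_1x_2x_3$ and $x_1x_2x_3^2$ can be deleted together in the first step, although the middle one cannot be deleted alone in that step.

Section 2 defines $\Gamma$, and Section 3 contains the entire proof of the theorem. Section 4, on which the proof does not depend, compares block deletions with single deletions. Section 5 closes with some remarks.

## 2 Preliminaries

### 2.1 Notation and symbols

The symbol $\subset$ allows equality, and $\mathrm{co}(\emptyset)=\emptyset$. For sets $\mathcal{A}$ and $\mathcal{B}$ of vectors and a number $\mu$, we write

$$\mathcal{A}+\mathcal{B}=\{\boldsymbol{\alpha}+\boldsymbol{\beta}:\boldsymbol{\alpha}\in\mathcal{A},\ \boldsymbol{\beta}\in\mathcal{B}\},\qquad\mu\mathcal{A}=\{\mu\boldsymbol{\alpha}:\boldsymbol{\alpha}\in\mathcal{A}\}.$$

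### 2.2 The family $\Gamma$

Fix a finite set $\mathcal{F}\subset\mathbb{Z}^n_+$ and define $\mathcal{G}^0$ by (1). We call a triplet of sets $(\mathcal{G},\mathcal{B},\mathcal{H})$ a *deletion* of the block $\mathcal{B}$ from $\mathcal{G}$ if

$$\mathcal{G}=\mathcal{B}\cup\mathcal{H},\qquad\mathcal{B}\neq\emptyset,\qquad\mathcal{H}\neq\emptyset,\tag{3}$$

$$(\mathcal{B}+\mathcal{B})\cap\mathcal{F}=\emptyset,\qquad(\mathcal{B}+\mathcal{B})\cap(\mathcal{G}+\mathcal{H})=\emptyset.\tag{4}$$

Together, (3) and (4) are condition (10) of [5]. They force $\mathcal{B}\cap\mathcal{H}=\emptyset$, since the double of a common element would violate (4). As in [5], the family $\Gamma$ is generated by two rules:

(i) $\mathcal{G}^0\in\Gamma$.

(ii) If $\mathcal{G}\in\Gamma$ and $(\mathcal{G},\mathcal{B},\mathcal{H})$ is a deletion, then $\mathcal{H}\in\Gamma$.

The motivation for (ii) is Lemma 3.1 of [5]: if $f=\sum_i(g^i)^2$ with every $g^i$ supported in $\mathcal{G}$, and $(\mathcal{G},\mathcal{B},\mathcal{H})$ is a deletion, then every $g^i$ is supported in $\mathcal{H}$. We do not use this fact, and we need not assume that $f$ is a sum of squares.

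## 3 Closure of the family $\Gamma$ under intersection

**Theorem 3.1.** (Theorem 3.4 of [5]). *Let $\mathcal{F}\subset\mathbb{Z}^n_+$ be finite. Then $\mathcal{G}\cap\mathcal{G}'\in\Gamma$ for all $\mathcal{G},\mathcal{G}'\in\Gamma$.*

*Proof:* If $\mathcal{F}^e=\emptyset$, then $\Gamma=\{\emptyset\}$ and the claim holds. Otherwise take $\boldsymbol{\gamma}\in\frac12\mathcal{F}^e\subset\mathcal{G}^0$. By (4), no deleted block contains $\boldsymbol{\gamma}$, so every member of $\Gamma$ contains it.

Fix $\mathcal{G}'\in\Gamma$ and use induction on the rules (i) and (ii). For (i), we have $\mathcal{G}^0\cap\mathcal{G}'=\mathcal{G}'\in\Gamma$. For (ii), let $(\mathcal{G},\mathcal{B},\mathcal{H})$ be a deletion with $\mathcal{G}\in\Gamma$ and $\mathcal{G}\cap\mathcal{G}'\in\Gamma$. If $\mathcal{B}\cap\mathcal{G}'=\emptyset$, then $\mathcal{H}\cap\mathcal{G}'=\mathcal{G}\cap\mathcal{G}'\in\Gamma$. Otherwise

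$$(\mathcal{G}\cap\mathcal{G}',\ \mathcal{B}\cap\mathcal{G}',\ \mathcal{H}\cap\mathcal{G}')\tag{5}$$

is a deletion: it satisfies (3) because intersection distributes over union and $\boldsymbol{\gamma}\in\mathcal{H}\cap\mathcal{G}'$, and it satisfies (4) because subsets of disjoint sets are disjoint. Hence $\mathcal{H}\cap\mathcal{G}'\in\Gamma$ by (ii). ∎

The block in (5) is no larger than $\mathcal{B}$. The same proof therefore applies to the family $\Gamma_1$ obtained by allowing only one-element blocks in (ii), which is rule (ii)' of [5]. Thus the theorem holds under either of the two definitions in [5], without any appeal to their equivalence.

**Corollary 3.2.** *The family $\Gamma$ has a smallest member $\mathcal{G}^*$. Every sequence of deletions that starts at $\mathcal{G}^0$ and continues as long as possible ends at $\mathcal{G}^*$.*

*Proof:* Since $\Gamma$ is finite and nonempty, the intersection $\mathcal{G}^*$ of all its members lies in $\Gamma$. Each deletion lowers the cardinality, so the sequence ends at some $\mathcal{G}'\in\Gamma$ that admits no deletion. Run the induction above with this $\mathcal{G}'$. It starts from $\mathcal{G}^0\cap\mathcal{G}'=\mathcal{G}'$, and the intersection could change only through a deletion (5) from $\mathcal{G}'$. Hence $\mathcal{G}\cap\mathcal{G}'=\mathcal{G}'$ for every $\mathcal{G}\in\Gamma$, that is, $\mathcal{G}'=\mathcal{G}^*$. ∎

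For the example (2), put

$$\mathcal{T}=\{(0,0),(1,2),(2,1)\},\qquad\mathcal{K}=\mathcal{T}\times\{0,1,2\},\qquad\boldsymbol{b}^j=(1,1,j)\quad(j=0,1,2).$$

Then $\mathcal{F}=(2\mathcal{T})\times\{0,4\}$ and $\mathcal{G}^0=\mathcal{K}\cup\{\boldsymbol{b}^0,\boldsymbol{b}^1,\boldsymbol{b}^2\}$. Every sum $\boldsymbol{b}^i+\boldsymbol{b}^j$ begins with $(2,2)$, and no vector of $\mathcal{F}$ or $\mathcal{G}^0+\mathcal{K}$ does. So $\{\boldsymbol{b}^0,\boldsymbol{b}^1,\boldsymbol{b}^2\}$ can be deleted from $\mathcal{G}^0$. The block $\{\boldsymbol{b}^0\}$ can also be deleted from $\mathcal{G}^0$, but $\{\boldsymbol{b}^1\}$ cannot, because $2\boldsymbol{b}^1=\boldsymbol{b}^0+\boldsymbol{b}^2$. With $\mathcal{G}'=\mathcal{G}^0\setminus\{\boldsymbol{b}^0\}$, formula (5) turns the deletion of the three-element block into the deletion of $\{\boldsymbol{b}^1,\boldsymbol{b}^2\}$ from $\mathcal{G}'$. No order has to be chosen inside either block.

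## 4 Some properties of block deletions and single deletions

The proof of Theorem 3.1 uses neither the geometry nor the ordering of $\mathbb{Z}^n_+$, so it proves a more general statement.

**Proposition 4.1.** *Let $\mathcal{F}$ and $\mathcal{G}^0$ be finite subsets of a commutative semigroup, and assume that $\boldsymbol{\gamma}+\boldsymbol{\gamma}\in\mathcal{F}$ for some $\boldsymbol{\gamma}\in\mathcal{G}^0$. Then the family $\Gamma$ generated from $\mathcal{G}^0$ by (i) and (ii) is closed under intersection.*

*Proof:* In the proof of Theorem 3.1, definition (1) served only to supply $\boldsymbol{\gamma}$. With the given $\boldsymbol{\gamma}$, the rest of that proof applies word for word. ∎

In this setting, stages (a) and (b) of the earlier proof can be false. Take the semigroup $\mathbb{Z}_+\times(\mathbb{Z}/2\mathbb{Z})$, which indexes the monomials in a real variable $x$ and a sign variable $y$ with $y^2=1$. Put

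$$\mathcal{L}_j=\{(j,0),(j,1)\},\qquad\mathcal{G}^0=\mathcal{L}_0\cup\mathcal{L}_1\cup\mathcal{L}_2,\qquad\mathcal{F}=\{(2,0)\},\qquad\boldsymbol{\gamma}=(1,0).$$

The two elements of $\mathcal{L}_j$ have the same double, so (4) forbids deleting one of them while keeping the other. Hence $\Gamma_1=\{\mathcal{G}^0\}$. On the other hand, a comparison of first coordinates shows that each of the blocks $\mathcal{L}_0$ and $\mathcal{L}_2$ can be deleted from $\mathcal{G}^0$. Thus $\Gamma$ contains $\mathcal{L}_1\cup\mathcal{L}_2$ and $\mathcal{L}_0\cup\mathcal{L}_1$, and by Proposition 4.1 it contains their intersection $\mathcal{L}_1$. In particular, our argument does not carry out the reduction to single deletions implicitly.

For exponents in $\mathbb{Z}^n_+$ the reduction is true, and it has a separate use: it shows that the algorithm of [5], which deletes one exponent at a time, reaches the same $\mathcal{G}^*$. We include it for completeness. The argument is that of [5], with the lexicographically largest point as the vertex.

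**Proposition 4.2.** (Section 3 of [5]). *For a finite $\mathcal{F}\subset\mathbb{Z}^n_+$ and $\mathcal{G}^0$ given by (1), we have $\Gamma_1=\Gamma$.*

*Proof:* It is enough to split a deletion $(\mathcal{G},\mathcal{B},\mathcal{H})$ with $\mathcal{G}\subset\mathcal{G}^0$ into single deletions. List $\mathcal{B}$ in lexicographic order as $\boldsymbol{\beta}^1\prec\cdots\prec\boldsymbol{\beta}^m$, and put $\mathcal{H}^j=\mathcal{H}\cup\{\boldsymbol{\beta}^1,\ldots,\boldsymbol{\beta}^j\}$, so that $\mathcal{H}^m=\mathcal{G}$ and $\mathcal{H}^0=\mathcal{H}$. For $1\le j\le m$, the triplet $(\mathcal{H}^j,\{\boldsymbol{\beta}^j\},\mathcal{H}^{j-1})$ satisfies (3), and $2\boldsymbol{\beta}^j\notin\mathcal{F}$.

Suppose that $2\boldsymbol{\beta}^j=\boldsymbol{\alpha}+\boldsymbol{\alpha}'$ with $\boldsymbol{\alpha}\in\mathcal{H}^j$ and $\boldsymbol{\alpha}'\in\mathcal{H}^{j-1}$. By (4), neither summand lies in $\mathcal{H}$. Hence $\boldsymbol{\alpha}\preceq\boldsymbol{\beta}^j$ and $\boldsymbol{\alpha}'\prec\boldsymbol{\beta}^j$, which gives $\boldsymbol{\alpha}+\boldsymbol{\alpha}'\prec2\boldsymbol{\beta}^j$, a contradiction. So each triplet is a deletion. ∎

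## 5 Concluding remarks

The closure of $\Gamma$ under intersection rests on two facts. Condition (4) passes to subsets, and, when $\mathcal{F}^e\neq\emptyset$, all members of $\Gamma$ share a point. Convexity is relevant to the choice of $\mathcal{G}^0$ and to the sufficiency of single deletions, but the intersection theorem does not need it. The example in Section 4 also shows that, in the presence of sign variables, block deletions can remove monomials that single deletions cannot.
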